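# The Input/Output Cost of Certainty and Accuracy in Sparse Matrix Multiplication over Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse matrix products in which terms may cancel. We work in the semiring I/O model with equality tests, where entries are an abstract type and one algorithm serves all semirings. For $N$ nonzero inputs, $Z$ nonzero outputs, memory size $M$ and block size $B$, Pagh and Stöckel (ESA '14) gave a Monte Carlo algorithm using $\tilde O(\Phi(Z))$ I/Os, where
$$\Phi(K)=\frac NB\min\Big\{1+\sqrt{K/M},\ N/M\Big\}.$$

We show that its errors cannot be removed. Without a promise on $Z$, every deterministic or Las Vegas algorithm needs $\Omega(N^2/(MB))$ I/Os on some input whose product is zero. This holds even if it may subtract and only has to work over commutative rings. More generally, the optimal expected cost over semirings at error probability $\delta$ is $\tilde\Theta(\Phi(Z+\log(1/\delta)))$.

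We also settle the two size estimation problems for which they gave the bound $\tilde O(\varepsilon^{-3}N/B)$. At constant error probability, estimating $Z$ within $1\pm\varepsilon$ costs $\tilde\Theta(\Phi(\varepsilon^{-2}))$ I/Os, and estimating every column costs $\tilde\Theta(\frac NB\min\{\varepsilon^{-2},N/M\})$.

The upper bounds assume at least polylogarithmic memory. The lower bounds use finite semirings with zero divisors, and do not apply to algorithms tailored to a field.

## 1 Introduction

An entry of a matrix product can vanish because it has no terms, or because its terms cancel. Zeros of the first kind are visible in the sparsity patterns of the factors. Zeros of the second kind have to be discovered by computing with the entries.

Pagh and Stöckel [16] showed that an external memory algorithm can profit from both kinds, over any semiring. They estimate the number of nonzeros in parts of the product, split the product into pieces with small output, and recover each piece from a sketch. Their lower bound shows that the dependence on input and output size is optimal up to polylogarithmic factors.

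That lower bound forbids equality tests, and nothing cancels in its hard instance. It therefore leaves open what it costs to discover cancellation. Must the algorithm be allowed to err? How far can the factor $\varepsilon^{-3}$ in the size estimates be lowered? The main contribution of this paper is a lower bound method for adaptive, randomized algorithms with equality tests. Together with matching algorithms, it answers both questions.

### 1.1 Preliminaries

Let $A$ and $C$ be matrices over a semiring, given as lists of nonzero entries, with $\mathrm{nnz}(A)+\mathrm{nnz}(C)\le N$. Since empty rows and columns can be deleted or added, we take both to be $N\times N$. A term $A_{ik}C_{kj}$ formed from two listed entries is an *elementary product*, and $k$ is its *inner index*. Logarithms are base 2, and $\log(1/0)=\infty$. The tilde in $\tilde O$ and $\tilde\Theta$ hides powers of $\log N$ only. In particular it never hides $\log(1/\delta)$.

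**External memory model.** Memory holds $M$ words, and an I/O moves $B$ words to or from disk [2]. A word holds $O(\log N)$ bits and one semiring element. Elements in memory can be copied, added, multiplied and tested for equality, and the constants 0 and 1 are available. There is no other access to elements. This is the model of the upper bounds in [16]. Internal computation and random bits are free.

We assume $N\ge\kappa M$ and $M\ge\kappa B$ for a sufficiently large constant $\kappa$. The upper bounds also assume $M\ge\log^\kappa N$. By sorting, a vector can be multiplied by a sparse matrix in $\tilde O(\lceil n/B\rceil)$ I/Os, where $n$ is their total number of nonzeros.

**The problems.** *Multiplication* asks us to emit each nonzero entry of $AC$ once, without necessarily storing it. Allowing zeros to be emitted would change nothing, since a test filters them out. *Column estimation* asks for numbers within a factor $1\pm\varepsilon$ of $\mathrm{nnz}([AC]_{*j})$ for all $j$ simultaneously. *Total estimation* asks for such an estimate of $\mathrm{nnz}(AC)$. In the theorems, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

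An algorithm has *error* $\delta$ if on every input it is wrong with probability at most $\delta$. It receives no promise about $\mathrm{nnz}(AC)$. Its *cost* on an input is its expected number of I/Os.

### 1.2 Related work

We use the following result, with the cost of reading the input made explicit.

**Fact 1** ([16, Theorem 1]). *Let $Z=\mathrm{nnz}(AC)$. The nonzero entries of $AC$ can be emitted (a) with probability at least $9/10$ in $\tilde O(\frac NB(1+\sqrt{Z/M}))$ I/Os, and (b) deterministically in $\tilde O(N^2/(MB))$ I/Os.*

The lower bound of [16] follows Hong and Kung [11] and Irony, Toledo and Tiskin [13]. These arguments, like the recent one of Dinh et al. [7], count elementary products that must be formed. When the product is zero, no elementary product has to appear in any output, so something else must be counted.

Testing whether $AC=0$ is the verification problem of Freivalds [9]. Künnemann [14] studies its derandomization. Bennett et al. [4] give algorithms for sparse errors and lower bounds for a restricted class of linear tests. Chen [6] shows that deterministic verification of dense real products has the arithmetic exponent of multiplication. These works do not bound I/Os.

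In internal memory, deterministic output-sensitive multiplication is known for nonnegative matrices [1]. Graia [10] achieves it over arbitrary rings, given a promised bound on $Z$. Our Theorem 1(c) shows that a deterministic algorithm for abstract rings cannot be output-sensitive without such a promise.

For Boolean products, Amossen, Campagna and Pagh [3] estimate $Z$ at sorting cost when $\varepsilon>4Z^{-1/4}$. With cancellation, [16] solves both estimation problems in $\tilde O(\varepsilon^{-3}N/B)$ I/Os, and notes that any linear distinct-elements sketch can be substituted. The upper bound in our Theorem 2 is thus to be expected, and the new part is the lower bound.

In two-party communication on $n\times n$ matrices, total estimation takes $\Omega(n/\varepsilon^2)$ bits in one round [20] and $\tilde O(n/\varepsilon)$ bits in two [21]. Our bound for total estimation also has exponent 1, with a further saving of $\sqrt M$. The factors $\varepsilon^{-2}$ and $\log(N/\delta)$ are familiar from communication lower bounds [5, 15]. Two-party bounds cannot exceed the input length, whereas the bounds below are superlinear.

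### 1.3 New results

Our first theorem says that each bit of confidence costs as much as one more output entry.

**Theorem 1.** *Let $0\le\delta\le1/3$.*

*(a) There is a multiplication algorithm with error $\delta$ and cost $\tilde O(\Phi(\mathrm{nnz}(AC)+\log(1/\delta)))$ over every semiring.*

*(b) Suppose a multiplication algorithm has error $\delta$ over all finite commutative semirings. For every integer $Z\ge0$ it has cost $\Omega(\Phi(Z+\log(1/\delta)))$ on some input with $\mathrm{nnz}(AC)\le Z$.*

*(c) If $\delta\le2^{-N^2/M}$, and in particular if $\delta=0$, the cost is $\Omega(N^2/(MB))$ on some input with $AC=0$. This holds even if the algorithm may subtract and only has to work over finite commutative rings.*

So error $2^{-M}$ comes at polylogarithmic overhead. At error zero, the simple algorithm of Fact 1(b) is optimal up to polylogarithmic factors for every $Z$.

**Theorem 2.** *Let $0\le\delta\le1/3$ and $s=\min\{\varepsilon^{-2}\log(N/\delta),\,N/M\}$. Column estimation with error $\delta$ has cost $\tilde O(sN/B)$ over every semiring. Its worst-case cost is $\Omega(sN/(B\log s))$, and is $\Omega(sN/B)$ if $s\le\sqrt{N/M}$. The lower bounds hold even if the algorithm may subtract and only has to work over finite commutative rings.*

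**Theorem 3.** *Total estimation with error $1/3$ has cost $\tilde O(\Phi(\varepsilon^{-2}))$ over every semiring. Every algorithm with this error over all finite commutative semirings has worst-case cost $\Omega(\Phi(\varepsilon^{-2}))$.*

The two estimation problems therefore behave very differently. For $\varepsilon=M^{-1/2}$ and $M\le\sqrt N$, the total costs $\tilde\Theta(N/B)$, while the columns cost $\tilde\Theta(MN/B)$.

In the hard instances for these theorems every elementary product is nonzero, so the zeros do come from cancellation. The semiring elements take polynomially many bits to write down. Much of the hardness survives when they fit in a machine word.

**Theorem 4.** *For every constant $b$ and every $N$ there is a single commutative semiring with $O(\log N)$-bit elements and the following property. Consider algorithms in our model that only have to work over this semiring, make at most $N^b$ equality tests, and have error $\delta\le1/6$. Multiplication costs $\Omega(\Phi(\min\{Z+\log(1/\delta),N\}))$ on some input with $\mathrm{nnz}(AC)\le Z$. Total estimation has worst-case cost $\Omega(\Phi(\min\{\varepsilon^{-2},N\}))$.*

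For $\delta=Z=0$ the first bound is $\Omega(N^{3/2}/(B\sqrt M))$.

**Paper structure.** Section 2 gives the two estimation algorithms, and Section 3 proves Theorem 1(a). Section 4 contains all the lower bounds and can be read independently.

## 2 Output size estimation

We begin with columns. The method is standard subsampling, with an emptiness test that is valid in any semiring. It also supplies the estimates on which Fact 1(a) relies.

**Lemma 1.** *For $0<\varepsilon\le1$, column estimation with error $\delta$ costs $\tilde O(sN/B)$, with $s$ as in Theorem 2.*

*Proof.* If $s=N/M$, use Fact 1(b). That algorithm makes $O(N/M)$ passes over the columns of $C$, and we update exact column counts during each pass.

Otherwise $\log(1/\varepsilon)\le\log N$. Observe that a uniformly random subset sum of semiring elements, not all zero, is nonzero with probability at least $1/2$. Indeed, $u=0$ and $u+v=0$ together imply $v=0$.

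A *trial at level $l$*, for $0\le l\le\lceil\log N\rceil+1$, samples each row independently with probability $1-e^{-2^{-l}}$. It then computes $(fA)C$ for the indicator vectors $f$ of $\lceil\log(100/\varepsilon)\rceil$ random subsets of the sample. A column is declared empty if it is zero in all these products. For a column with $z$ nonzeros, the probability of this is within $\varepsilon/100$ of $p_l=e^{-z/2^l}$.

Run $O(\varepsilon^{-2}\log(N/\delta))$ trials per level, at total cost $\tilde O(sN/B)$. By Hoeffding's inequality, with probability at least $1-\delta$ the observed frequencies satisfy $|\hat p_l-p_l|\le\varepsilon/50$ for all columns and levels. For each column, take the least $l$ with $\hat p_l\ge1/2$ and report $-2^l\ln\hat p_l$. Such an $l$ exists because $p_l>0.6$ at the top level.

If $z=0$ we report 0. Otherwise $l\ge1$, $p_l\ge0.48$ and $p_l^2=p_{l-1}<0.52$. Hence $|\ln\hat p_l-\ln p_l|\le\varepsilon/24$ and $-\ln p_l>0.32$, so the relative error is below $\varepsilon$. ∎

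For the total we sample output positions by hashing rows and columns separately, as in [3]. The useful point is that the sample is itself a product of two matrices with at most $N$ nonzeros.

*Proof (Theorem 3, upper bound).* Let $Z=\mathrm{nnz}(AC)$. By Lemma 1, at cost $\tilde O(N/B)$ we obtain $Z_0\in[Z/2,3Z/2]$ with probability $19/20$. Put $m=\max\{1,\lfloor\varepsilon^2Z_0/30\rfloor\}$ and choose random functions $g,h:[N]\to[m]$. Form $A'$ and $C'$ by refining the inner index:
$$A'_{i,(k,g(i))}=A_{ik},\qquad C'_{(k,h(j)),j}=C_{kj}.$$
This takes a constant number of sorts. Now $[A'C']_{ij}$ equals $[AC]_{ij}$ if $g(i)=h(j)$, and is zero otherwise.

The events $g(i)=h(j)$ are pairwise independent. So $Z'=\mathrm{nnz}(A'C')$ has mean $Z/m\le120\varepsilon^{-2}$ and variance at most $Z/m$. If $m=1$ then $Z'=Z$. Otherwise $m\le\varepsilon^2Z/20$, and Chebyshev's inequality gives $|mZ'-Z|\le\varepsilon Z$ with probability at least $19/20$.

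By Markov's inequality, $Z'=O(\varepsilon^{-2})$ with probability at least $19/20$. We count $Z'$ by Fact 1, with a budget of $\tilde O(\Phi(\varepsilon^{-2}))$ I/Os, and report $mZ'$. The failure probabilities sum to at most $1/4$. ∎

## 3 Upper bound for small error

### 3.1 Algorithm overview

Repeating a constant-error algorithm would multiply its cost by $\log(1/\delta)$. Instead we let Fact 1(a) propose the support of $AC$, and check the proposal with the following lemma. Its cost is linear in $c$, while the exponent of its error is quadratic in $c$.

**Lemma 2.** *Let $1\le c\le N/M$ be an integer and $S$ a list of at most $c^2M$ positions. In $\tilde O(cN/B)$ I/Os we can compute the entries of $AC$ at $S$ exactly, and accept or reject $S$. If $S$ contains the support of $AC$ we accept. Otherwise we accept with probability at most $2^{-c^2M}$.*

Let $Y$ be $AC$ with the positions of $S$ set to zero. We must test whether $Y=0$, without subtracting. A sparse nonzero row or column of $Y$ will be found deterministically, an idea also used in [4]. If there is none, we spread the nonzeros over about $c^2$ tiles and test each tile about $M$ times. The tiles refine the balanced coloring of [16].

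### 3.2 Spreading and testing

The first ingredient follows Indyk's construction of selectors [12].

**Lemma 3.** *There is $\mu=\mathrm{polylog}\,N$ such that for every $1\le c\le N$ there is a family $\mathcal H$ of at most $\mu$ functions on $[N]$, each computable in polylogarithmic time and taking at most $c\mu$ values, with these properties:*

1. *If $1\le|V|\le c$, some fiber of some $h\in\mathcal H$ contains exactly one element of $V$.*
2. *If $|V|\ge c$, some $h\in\mathcal H$ takes at least $c/\mu$ values on $V$.*

*Proof.* The dispersers of Ta-Shma, Umans and Zuckerman [18] give the following, for some $\lambda=\mathrm{polylog}\,N$ and every $2^l\le N$. There is a function $G_l:[N]\times[D]\to[r]$, computable in polylogarithmic time, with $D\le\lambda$ and $2^l/\lambda\le r\le2^l\lambda$, that takes at least $r/2$ values on $V\times[D]$ whenever $|V|\ge2^l$.

Let $\mathcal H$ consist of the maps $v\mapsto(G_l(v,\sigma),\,v\bmod p)$, where $2^l\le c$, $\sigma\in[D]$, and $p$ is among the first $\lceil4\lambda^2\log N\rceil+1$ primes. For property 2, take $l=\lfloor\log c\rfloor$. Some $\sigma$ gives at least $r/(2D)\ge c/(4\lambda^2)$ values.

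For property 1, take $l=\lfloor\log|V|\rfloor$. Fewer than $2^{l+1}D$ pairs are mapped onto at least $r/2$ values. So for some $\sigma$, a fiber of $G_l(\cdot,\sigma)$ contains between 1 and $4\lambda^2$ elements of $V$. Fix one of them. Its differences from the others have at most $4\lambda^2\log N$ prime factors in all, so one of our primes separates it from them. ∎

Let $m=\lfloor\gamma M\rfloor$ for a small constant $\gamma$, and write $Y(P,Q)=\sum_{i\in P,j\in Q}Y_{ij}$.

**Lemma 4.** *Suppose $I\times J$ contains at most $m$ positions of $S$. One scan of $A_{I*}$ and $C_{*J}$, sorted by inner index, computes $AC$ at these positions. It also computes any $m$ sums $Y(P,Q)$ with $P\subseteq I$ and $Q\subseteq J$, if membership in each $P$ and $Q$ is specified by $O(1)$ words.*

*Proof.* Let $I_0$ and $J_0$ be the at most $m$ rows and $m$ columns that contain these positions. For the current inner index $k$, keep $A_{ik}$ for $i\in I_0$ and $C_{kj}$ for $j\in J_0$ in memory. This gives the contribution of $k$ to the positions of $S$.

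For each pair $(P,Q)$, also accumulate $\sum_{i\in P\setminus I_0}A_{ik}$ and $\sum_{j\in Q\setminus J_0}C_{kj}$. Regard these as one merged row and one merged column, neither of which meets $S$ within $I\times J$. The contribution of $k$ to $Y(P,Q)$ is the sum of the products over those row–column pairs of the merged $P\times Q$ that are not in $S$. All this needs $O(m)$ words. ∎

*Proof (Lemma 2).* There are $O(c)$ rows with more than $cm$ positions of $S$. Compute these rows of $AC$ outright. For each $h\in\mathcal H$, cut the other rows greedily into $\tilde O(c)$ *strips*, each inside one fiber of $h$ and containing at most $cm$ positions of $S$.

In a strip $I$, at most $c$ columns $j$ have more than $m$ positions of $S$. Compute $A_{I*}C_{*j}$ outright for these. For each $h'\in\mathcal H$, cut the other columns into $\tilde O(c)$ groups $J$, each inside one fiber of $h'$, so that every *tile* $I\times J$ contains at most $m$ positions of $S$. Lemma 4 now gives the remaining entries at $S$.

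We reject if any of the following is nonzero:

1. An entry outside $S$ that was computed outright.
2. A sum $Y(I,\{j\})$, where $I$ is a strip and column $j$ was not computed outright in $I$. Columns with no position of $S$ in $I$ are read off from $(fA)C$, where $f$ is the indicator of $I$. There are at most $m$ other columns per tile, so Lemma 4 handles them.
3. One of $\Theta(M\mu^2\log^2N)$ independent random sums $Y(P,Q)$ in a tile. Each of $P$ and $Q$ is the zero set, within the tile's rows or columns, of a pairwise independent hash function with a random number $l\le\log N+2$ of output bits.

We then repeat everything with the roles of rows and columns exchanged.

For fixed $h$ and $h'$, each entry of $A$ or $C$ takes part in $\tilde O(c)$ tiles and vector products. Each tile is scanned polylogarithmically often. Preparing the tiles of a strip takes $\tilde O(N/B)$ I/Os by sorting, and sorting $S$ is affordable since $|S|\le cN$. Rounding up to whole blocks adds $\tilde O(c^2)$ I/Os, and $c\le N/B$. The total is $\tilde O(cN/B)$.

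If $Y=0$ we accept. Suppose $Y\neq0$ and the deterministic checks 1 and 2 pass in both orientations. By check 1, for all $h$ and $h'$, every nonzero of $Y$ lies in a tile. If a column of $Y$ had between 1 and $c$ nonzeros, Lemma 3 would give a strip containing exactly one of them, and check 2 would fail. So every nonzero column, and likewise every nonzero row, has more than $c$ nonzeros.

In particular there are more than $c$ nonzero rows, and for some $h$ they meet at least $c/\mu$ strips. In each such strip pick a nonzero row. For some $h'$ its nonzeros meet at least $c/\mu$ tiles. Hence $Y$ is nonzero on at least $(c/\mu)^2$ tiles.

A random set as in check 3 contains exactly one element of any given nonempty set with probability $\Omega(1/\log N)$ [19]. So in a nonzero tile, with probability $\Omega(\log^{-2}N)$, the set $P$ contains exactly one nonzero row and $Q$ exactly one nonzero of that row. Then $Y(P,Q)\ne0$. With a suitable constant in check 3, each nonzero tile passes with probability at most $2^{-M\mu^2}$, independently. All of them pass with probability at most $2^{-c^2M}$. ∎

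### 3.3 Error and I/O analysis

*Proof (Theorem 1(a)).* If $\delta=0$, use Fact 1(b). Otherwise start with $c=\lceil\sqrt{\log(2/\delta)/M}\,\rceil$ and double $c$ after each round. If $c>N/M$, use Fact 1(b) and stop.

In any other round, run Fact 1(a) with an I/O budget sufficient for $c^2M$ outputs, and store the positions it reports in a list $S$. Abandon the round if the budget or the length $c^2M$ is exceeded. Otherwise apply Lemma 2. If it accepts, emit the nonzero entries at $S$ and stop.

An error requires a false acceptance, so its probability is at most $\sum_c2^{-c^2M}\le\delta$. A round costs $\tilde O(cN/B)$, and all rounds together cost $\tilde O(N^2/(MB))$. Once $c^2M\ge\mathrm{nnz}(AC)$, each round is the last with probability at least $9/10$. The expected cost is therefore dominated by the bound for the first such round, which proves the claim. ∎

## 4 Lower bounds

We hide the support of the product in the semiring, so that an equality test reveals at most one parity of the support. We then bound the number of linearly independent parities that $M/B$ I/Os can reveal.

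### 4.1 Semirings that hide the support

Fix sparsity patterns for $A$ and $C$, with a variable $a_{ik}$ or $c_{kj}$ for each listed entry. Let $L_A$ and $L_C$ be the $\mathbb F_2$-vector spaces with these variables as bases. For each position $(i,j)$ that has an elementary product, put
$$w_{ij}=\sum_k a_{ik}\otimes c_{kj}\in L_A\otimes L_C .$$
These vectors are linearly independent. Let $W$ be their span. A bit matrix $x=(x_{ij})$ defines a linear map $\varphi_x:W\to\mathbb F_2$ by $\varphi_x(w_{ij})=x_{ij}$.

Our semirings consist of triples in $D_0\times D_1\times D_2$, whose components we call the constant, linear and quadratic parts. Here $D_0$ is a quotient of $\mathbb N$, acting by repeated addition on commutative monoids $D_1$ and $D_2$. Triples are added componentwise and multiplied by
$$(\alpha,u,p)(\beta,v,q)=(\alpha\beta,\ \alpha v+\beta u,\ \alpha q+\beta p+u*v),\tag{1}$$
where $*:D_1\times D_1\to D_2$ is symmetric, additive in each argument, and satisfies $0*u=0$. This is polynomial multiplication truncated after degree two, so it gives a commutative semiring.

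**The ring $R_x$.** Take $D_0=\mathbb F_2$, $D_1=L_A\oplus L_C$ and $D_2=(L_A\otimes L_C)/\ker\varphi_x$, with $u*v=u_A\otimes v_C+v_A\otimes u_C$. Subtraction in $R_x$ is the same as addition.

**The semiring $R'_x$.** This variant makes it useless to mix inner indices before multiplying. Let $L_{A,k}$ and $L_{C,k}$ be spanned by the variables of $A$ and $C$ with inner index $k$, and let $E=\bigoplus_kL_{A,k}\otimes L_{C,k}$.

- $D_0=\{0,1,2\}$ is $\mathbb N$ with 3 identified with 1.
- $D_1$ is the disjoint union of $\{0,\infty\}$ and all the spaces $L_{A,k}$ and $L_{C,k}$. Each space keeps its own zero vector, distinct from the neutral element $0$. Two vectors in the same space add as usual. Any other sum of two elements different from $0$ is $\infty$.
- $D_2$ is $E/\ker\varphi_x$ together with an element $\infty$ that absorbs under addition.
- If $u\in L_{A,k}$ and $v\in L_{C,k}$, then $u*v=v*u=u\otimes v$. Every other product of two elements different from $0$ is $\infty$.

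Both monoids satisfy $3u=u$, so $D_0$ acts on them. To check additivity of $*$, let $u,u',v\ne0$. If $u$ and $u'$ both lie in the space paired with that of $v$, use bilinearity. Otherwise $(u+u')*v$ and $u*v+u'*v$ are both $\infty$.

In either semiring, *input $x$* has entries $(0,a_{ik},0)$ and $(0,c_{kj},0)$. Then $[AC]_{ij}=(0,0,w_{ij})$, so the support of $AC$ is exactly $x$. In our patterns every $w_{ij}$ has at least two terms. Elementary products therefore lie outside $W$ and are nonzero.

Fix the random bits of an algorithm. A *run* is its sequence of operations and test outcomes, and determines the positions or estimates that it reports. We track each element by its *formal value*, computed by the same rules but without the quotient by $\ker\varphi_x$.

Suppose a test compares formal values that have equal constant and linear parts, and finite quadratic parts whose difference $\tau$ lies in $W$. Then it reveals $\varphi_x(\tau)$, and we call $\tau$ a *query*. The outcome of every other test is determined by the formal values alone. Define the *rank* of a run as the dimension of the span of its queries. Induction over the tests gives:

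**Lemma 5.** *For fixed random bits, the inputs $x$ that produce a given run form an affine subspace whose codimension is the rank of the run.*

### 4.2 The rank gained in a phase

Let $\Delta(m)$ be the largest number of vectors $w_{ij}$ whose variables all lie among some $m$ variables of $A$ and $m$ variables of $C$. These correspond to the direct outputs of [16]. The next lemma shows that holding linear combinations of entries is no better than holding the entries themselves.

**Lemma 6.** *If $V_A\subseteq L_A$ and $V_C\subseteq L_C$ have dimension at most $m$, then $\dim(W\cap(V_A\otimes V_C))\le\Delta(m)$.*

*Proof.* Order positions and variables lexicographically by their indices. The *leading coordinate* of a nonzero vector is its last nonzero coordinate. The vectors of an $e$-dimensional space have exactly $e$ distinct leading coordinates.

Let $\tau=\sum\tau_{ij}w_{ij}\in V_A\otimes V_C$ have leading position $(i,j)$, and let $a_{ik}\otimes c_{kj}$ be a term of $w_{ij}$. The coefficient of $c_{kj}$ in $\tau$ is $\sum_{i'}\tau_{i'j}a_{i'k}$. It lies in $V_A$, and its leading variable is $a_{ik}$. The coefficient of $a_{ik}$ is $\sum_{j'}\tau_{ij'}c_{kj'}$. It lies in $V_C$, and its leading variable is $c_{kj}$.

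Thus all variables of $w_{ij}$ are leading variables of $V_A$ or $V_C$. At most $\Delta(m)$ positions have this property. ∎

As in [11, 13], divide a run into *phases* of $\lfloor M/B\rfloor$ I/Os, the last possibly shorter. A run with $\nu\ge2$ phases uses $\Omega(\nu M/B)$ I/Os. The *sources* of a phase are the elements in memory at its start, and the elements it reads that were already on disk at its start. Its *survivors* are the elements it writes or leaves in memory. There are at most $2M$ of each.

By (1), every linear part formed in the phase is a sum of linear parts of sources. Every quadratic part is a sum of quadratic parts of sources and of products $u*v$ of such linear parts. If it is finite, so are all its summands. Hence all finite quadratic parts in the phase lie in a space
$$P+G,\qquad\dim P\le2M,\tag{2}$$
where $P$ is spanned by the finite quadratic parts of the sources and $G$ is as follows.

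- Over $R_x$, we have $G=V_A\otimes V_C$. The two factors are spanned by the $L_A$- and $L_C$-components of the sources, and have dimension at most $2M$.
- Over $R'_x$, we have $G=\bigoplus_kV_{A,k}\otimes V_{C,k}$. The factors are spanned by those linear parts of sources that lie in $L_{A,k}$ and $L_{C,k}$. Their dimensions $u_k$ and $v_k$ satisfy $\sum_k(u_k+v_k)\le2M$.

In both cases Lemma 6 gives $\dim(W\cap G)\le\Delta(2M)$. Since $\dim(W\cap(P+G))\le\dim P+\dim(W\cap G)$, we obtain:

**Lemma 7.** *Over $R_x$ or $R'_x$, the queries of one phase span a space of dimension at most $2M+\Delta(2M)$.*

For $1\le n\le N/(4\sqrt M)$, the *dense pattern of order $n$* has $A$ full of size $n\times d$ and $C$ full of size $d\times n$, where $d=\lfloor N/(2n)\rfloor$. Then $d\ge\max\{\sqrt M,N/(4n)\}$, so $\Delta(2M)\le(2M/d)^2\le4M$. A phase thus gains rank at most $6M$. Over $R'_x$ we can say more.

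**Lemma 8.** *For the dense pattern of order $n$ over $R'_x$, a run of rank at least $n^2/6$ uses $\Omega(\Phi(n^2))$ I/Os.*

*Proof.* In phase $\ell$, take the finite quadratic parts of the survivors and a basis of the span of the queries. These are at most $8M$ vectors. By (2), write each as $p+g$ with $p\in P$ and $g\in G$, and let $E_\ell$ be the span of the resulting vectors $g$.

Inputs have quadratic part zero, and every other source survived an earlier phase. By induction, the span $T$ of all queries is contained in $\sum_\ell E_\ell$.

Let $\pi_k$ project $E$ onto $L_{A,k}\otimes L_{C,k}$, and put $\rho=\min\{8M,n^2\}$. In each phase,
$$\sum_k\dim\pi_k(E_\ell)\le\sum_k\min\{\rho,u_kv_k\}\le\sqrt\rho\sum_k\sqrt{u_kv_k}\le M\sqrt\rho .$$
On the other hand $\pi_k(w_{ij})=a_{ik}\otimes c_{kj}$, so every $\pi_k$ is injective on $W$. With $\nu$ phases we get
$$d\dim T=\sum_k\dim\pi_k(T)\le\nu M\sqrt\rho .$$
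Therefore $\nu\ge\frac N{24M}\max\{1,n/\sqrt{8M}\}$, and this is at least 2. ∎

### 4.3 Multiplication

*Proof (Theorem 1(b) and (c)).* Use the dense pattern of order $n$.

First let $n\le N/(4\sqrt M)$ be the largest integer with $2^{n^2}\delta\le2/3$. Since $\delta\le1/3$, we have $n\ge1$. Consider the input $x=0$, for which $AC=0$. If its run has rank below $n^2$, then by Lemma 5 another input has the same run, and the algorithm is wrong on one of the two. By a union bound over all $2^{n^2}$ inputs, this happens with probability at most $2/3$. So the run on $x=0$ has rank $n^2$ with probability at least $1/3$.

Over $R'_x$, Lemma 8 now gives cost $\Omega(\Phi(n^2))=\Omega(\Phi(\log(1/\delta)))$. For part (c) we have $n=\lfloor N/(4\sqrt M)\rfloor$ and work over $R_x$. A run of rank $n^2$ has at least $n^2/(6M)=\Omega(N^2/M^2)$ phases, which proves (c).

Next suppose $Z\ge1$. Let $n=\lfloor\min\{\sqrt Z,N/(4\sqrt M)\}\rfloor$ and choose $x$ uniformly, so that $\mathrm{nnz}(AC)\le Z$. Conditioned on a run of rank below $n^2$, the reported support is wrong with probability at least $1/2$. Such runs therefore have probability at most $2\delta\le2/3$. By Lemma 8, some input has cost $\Omega(\Phi(Z))$.

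Part (b) follows since $\Phi(K+K')\le\Phi(K)+\Phi(K')$. ∎

### 4.4 Size estimation

We need to know that a small number of parities cannot pin down a Hamming weight. The next lemma is a parity analogue of the Gap-Hamming bound [5], with a short direct proof.

**Lemma 9.** *There are constants $r_0$ and $\beta\ge1$ such that the following holds for $r\ge r_0$ and $\varepsilon\le1/32$. If $x$ is uniform on an affine subspace of $\mathbb F_2^r$ of codimension at most $r/6$, then for every real $z$,*
$$\Pr\big[\,\big||x|-z\big|>\varepsilon r\,\big]\ge2^{-\beta(1+\varepsilon^2r)} .$$

*Proof.* Write the subspace as $\sum_ix_ih_i=h$, with $h_i\in\mathbb F_2^q$ and $q\le r/6$. Let $\mathrm{rk}\,F$ be the rank of $\{h_i:i\in F\}$, and choose $F\subseteq[r]$ to maximize $|F|-3\,\mathrm{rk}\,F$. Then
$$|F\setminus F'|\ge3(\mathrm{rk}\,F-\mathrm{rk}\,F')\quad\text{for all }F'\subseteq F.$$
By Edmonds' base packing theorem [8], this condition implies that $F$ contains three disjoint bases of its span. Let $F_2$ and $F_3$ be two of them, and let $F_1$ be the rest of $F$. All three parts have the same span, and $|F_1|\ge|F|-3\,\mathrm{rk}\,F\ge r-3q\ge r/2$.

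Condition on the coordinates outside $F$. Every assignment to two of the parts has the same number of extensions to the third. So the three parts of $x$ are uniform and pairwise independent. Write $|x|=m_0+X_1+X_2+X_3$, where $X_l$ is the weight on $F_l$ minus $|F_l|/2$, and $m_0$ is fixed by the conditioning.

Assume $m_0\ge z$; the other case is symmetric. A sum of $f$ fair bits exceeds $f/2$ by at least $\theta$ with probability at least $2^{-O(1+\theta^2/f)}$, for $0\le\theta\le f/8$. For large $r$, the event $X_1>\varepsilon r+2\sqrt r$ therefore has probability at least $2^{-O(1+\varepsilon^2r)}$.

Conditioning on this event changes neither the distribution of $X_2$ nor that of $X_3$. By Chebyshev's inequality, each is below $-\sqrt r$ with probability at most $1/4$. So with conditional probability at least $1/2$ we have $|x|>z+\varepsilon r$. ∎

*Proof (Theorem 3, lower bound).* By taking the median of a constant number of executions, reduce the error to $2^{-2\beta-1}$. Use the dense pattern of order $n=\lfloor\min\{1/\varepsilon,N/(4\sqrt M)\}\rfloor$ over $R'_x$, with $x$ uniform. We have $n^2\ge r_0$ by the choice of $\varepsilon_0$ and $\kappa$.

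A correct estimate is within $\varepsilon n^2$ of $|x|$. By Lemmas 5 and 9, conditioned on a run of rank at most $n^2/6$, the estimate is wrong with probability at least $2^{-2\beta}$. So the rank exceeds $n^2/6$ with probability at least $1/2$. Lemma 8 gives cost $\Omega(\Phi(n^2))=\Omega(\Phi(\varepsilon^{-2}))$. ∎

For column estimation we use a different pattern. It has almost $N$ columns, arranged so that a phase can reveal only $O(M)$ independent parities.

*Proof (Theorem 2, lower bound).* Put $r=\lfloor s/(16\beta)\rfloor$, which is at least $r_0$ by the choice of $\varepsilon_0$ and $\kappa$. Let $t=4$ if $s\le\sqrt{N/M}$, and $t=\lceil\log r\rceil+7$ otherwise. Let $A$ be full of size $r\times y$, where $y=\lfloor N/(2r)\rfloor\ge N/(4r)\ge4M$. Let $C$ have $J=\lfloor N/(2t)\rfloor$ columns, each supported on $t$ inner indices drawn independently and uniformly from $[y]$.

For $1\le v\le2M$, the probability that some $v$ inner indices contain the supports of $v$ columns is at most
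$$\binom yv\binom Jv\Big(\frac vy\Big)^{tv}\le\Big[e^2\,\frac Jy\Big(\frac vy\Big)^{t-2}\Big]^v\le\Big[e^2r\Big(\frac{8Mr}N\Big)^{t-2}\Big]^v\le3^{-v}.$$
The last step uses $r\le\sqrt{N/M}/16$ when $t=4$, and $8Mr/N\le1/2$ otherwise. These bounds sum to less than 1, so we can fix a pattern in which none of these events occurs. The case $v=1$ shows that every column has at least two entries.

In this pattern, $v\le2M$ variables from row $i$ of $A$ suffice for at most $v$ of the vectors $w_{ij}$. Summing over the rows gives $\Delta(2M)\le2M$. By Lemma 7, a phase over $R_x$ gains rank at most $4M$.

Choose $x\in\mathbb F_2^{r\times J}$ uniformly, and condition on a run of rank $q\le rJ/12$. The run fixes all the estimates. Reveal the columns of $x$ one at a time. Given the earlier columns, column $j$ is uniform on an affine subspace whose codimension $q_j$ does not depend on their values, and $\sum_jq_j=q$. So at least $J/2$ columns have $q_j\le r/6$. By Lemma 9, each of these is estimated wrongly with conditional probability at least
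$$p=2^{-\beta(1+\varepsilon^2r)}\ge2^{-\beta}\sqrt{\delta/N}.$$

Since $J=\Omega(N/\log N)$ and $N$ is large, $pJ/2\ge10\delta$. Given the run, the algorithm is therefore wrong with probability at least $1-e^{-pJ/2}$. This is positive, and it is at least $2\delta$ because $\delta\le1/3$.

It follows that the rank exceeds $rJ/12$ with probability at least $1/2$. Such a run has at least $rJ/(48M)\ge2$ phases, so the cost is $\Omega(rJ/B)=\Omega(sN/(tB))$. ∎

### 4.5 Word-size elements

We replace the formal variables by random field elements, in the manner of generic group lower bounds [17].

*Proof (Theorem 4).* Let $\mathbb F$ be the field with $2^w$ elements. Define $R^\circ$ like $R'_x$, with three changes. Each $L_{A,k}$ and $L_{C,k}$, for $k\le N$, becomes a copy of $\mathbb F$; the monoid $D_2$ becomes $\mathbb F\cup\{\infty\}$; and $\otimes$ becomes field multiplication. This semiring does not depend on $x$, and its elements have $O(w+\log N)$ bits.

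Use a dense pattern of order $n\le\sqrt N/2$, so that $d>n$. Choose $\bar A\in\mathbb F^{n\times d}$ uniformly among matrices of rank $n$, and then $\bar C$ uniformly subject to $\bar A\bar C=x$. Substituting these values for the variables gives a homomorphism $R'_x\to R^\circ$ that preserves the support of the product.

We claim that two fixed distinct elements get the same image with probability $O(n2^{-w})$. A collision requires one of the following to evaluate to zero: a nonzero vector of some $L_{A,k}$, a nonzero vector of some $L_{C,k}$, or a vector of $E\setminus W$. Conditioning $\bar A$ on full rank at most doubles probabilities, so the first case has probability $O(2^{-w})$.

In the other two cases, once $\bar A$ is fixed we have a linear form in $\bar C$. Its value is uniform if its coefficient vector on some column of $\bar C$ lies outside the row space of $\bar A$. We show that for a suitable column, appending this vector as a row to $\bar A$ gives a matrix with an $(n+1)\times(n+1)$ minor that is a nonzero polynomial in the entries of $\bar A$. The minor has degree at most $n+1$, so the claim then follows from the Schwartz–Zippel lemma.

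For a nonzero vector of $L_{C,k}$, some coefficient vector is the $k$th unit vector, and any minor that includes column $k$ will do.

For a vector of $E\setminus W$, some coefficient vector is $(\langle t_k,\bar A_{*k}\rangle)_k$, with $t_1,\dots,t_d\in\mathbb F_2^n$ not all equal. Column $k$ of the extended matrix then ranges freely over the hyperplane $\{(a,\langle t_k,a\rangle)\}$ of $\mathbb F^{n+1}$. Take $n+1$ indices, the last two with different hyperplanes, and choose independent vectors from the first $n-1$ hyperplanes. Modulo their span, the last two hyperplanes are nonzero and together span the two-dimensional quotient. So the choice extends to a basis, and the minor is nonzero. This proves the claim.

Take $w=(b+1)\log N+O(1)$ and apply a union bound to the first $N^b$ tests over $R'_x$. For every $x$ and every choice of random bits, the runs over $R'_x$ and $R^\circ$ agree for at least half of the substitutions. Hence over $R'_x$ the algorithm has error at most $2\delta\le1/3$, and its cost is at most twice its average cost on the substituted inputs. The proofs of Theorems 1(b) and 3, with the additional restriction $n\le\sqrt N/2$, now give the stated bounds. ∎

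## References

1. A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann. The time complexity of fully sparse matrix multiplication. In *SODA*, 2024.
2. A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 31(9), 1988.
3. R. R. Amossen, A. Campagna, and R. Pagh. Better size estimation for sparse matrix products. In *APPROX/RANDOM*, 2010.
4. H. Bennett, K. Gajulapalli, A. Golovnev, and E. Warton. Matrix multiplication verification using coding theory. arXiv:2309.16176.
5. A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41(5), 2012.
6. X. Chen. Deterministic verification and computation of real matrix products have the same arithmetic exponent. arXiv:2611.34814, 2026.
7. G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, and Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250, 2026.
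8. J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards*, 69B, 1965.
9. R. Freivalds. Fast probabilistic algorithms. In *MFCS*, 1979.
10. O. Graia. Optimal deterministic fully sparse matrix multiplication. arXiv:2608.18496, 2026.
11. J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In *STOC*, 1981.
12. P. Indyk. Explicit constructions of selectors and related combinatorial structures, with applications. In *SODA*, 2002.
13. D. Irony, S. Toledo, and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.*, 64(9), 2004.
14. M. Künnemann. On nondeterministic derandomization of Freivalds' algorithm: Consequences, avenues and algorithmic progress. In *ESA*, 2018.
15. M. Molinaro, D. P. Woodruff, and G. Yaroslavtsev. Beating the direct sum theorem in communication complexity with implications for sketching. In *SODA*, 2013.
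16. R. Pagh and M. Stöckel. The input/output complexity of sparse matrix multiplication. In *ESA*, 2014. arXiv:1403.3551.
17. V. Shoup. Lower bounds for discrete logarithms and related problems. In *EUROCRYPT*, 1997.
18. A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2), 2007.
19. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.
20. D. Van Gucht, R. Williams, D. P. Woodruff, and Q. Zhang. The communication complexity of distributed set-joins with applications to matrix multiplication. In *PODS*, 2015.
21. D. P. Woodruff and Q. Zhang. Distributed statistical estimation of matrix products with applications. In *PODS*, 2018.
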